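# Amortized Variational Inference: How Large Is the Gap?

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized variational inference (F-VI) optimizes one distribution per latent variable. Amortized variational inference (A-VI) computes all of these distributions with one inference function, and the resulting loss is the *amortization gap*. Margossian and Blei showed that, at the level of graphs, only simple hierarchical models close this gap. We determine the worst-case size of the gap when the latent variables interact and the inference function reads a neighborhood of depth $k$. For bounded continuous potentials on a general state space there are exactly three regimes. The gap per interaction is $0$ for additive potentials, and $\Theta(1/k)$ for the other totally positive potentials. In every remaining case it is bounded away from zero, even for equivariant functions of the whole data set. The upper bound holds on every graph and for every likelihood, with no mixing assumption. We also give necessary conditions and sufficient conditions for a single prior to close the gap with a function of one observation. For binary latent variables these conditions coincide.

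## 1 INTRODUCTION

A latent variable model attaches a hidden variable $z_n$ to each observation $x_n$, for $n=1,\dots,N$. Variational inference approximates the posterior by maximizing the evidence lower bound (ELBO) over a family of distributions. F-VI uses all products $\prod_n q_n(z_n)$. A-VI requires $q_n=f(w_n)$, where $f$ is shared and the input $w_n$ is $x_n$ or a neighborhood of it. An $f$ that reproduces an optimum of F-VI is called an *ideal inference function*.

Margossian and Blei (2024, Theorem 3.4) studied the input $w_n=x_n$. They showed that simple hierarchical models, in which the pairs $(z_n,x_n)$ are i.i.d. given a global parameter $\theta$, admit an ideal inference function. They also showed that no other graph admits one for all the distributions it supports. For hidden Markov models (HMMs), they gave an example in which a larger input does not close the gap.

These results do not say how large the gap is, how it decreases as the input grows, or which distributions on a given graph cause it. We address these questions.

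First, we classify the potentials from which a model is built. On arbitrary graphs, the gap can be driven to zero if and only if the potentials are totally positive under some ordering of the latent states. For pairwise totally positive potentials with largest log odds ratio $\Delta_{\max}$, the worst-case gap per interaction at depth $k$ satisfies
$$\frac{\Delta_{\max}}{4(k+1)}\le\Gamma_k\le\frac{\Delta_{\max}}{k}.$$
Simple hierarchical models fall in the case $\Delta_{\max}=0$.

Second, we return to the input $x_n$ and study one prior at a time. Exchangeability is necessary for an ideal inference function. It is sufficient if the prior is totally positive or has log odds ratios at most $4$, and the constant $4$ is sharp.

**Plan.** In §2 we define the models, the inputs and the gap. In §3 we state the trichotomy, illustrate it on the two-state HMM, and treat individual priors. The proofs for §3 are in Appendix A.

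**Related work.** The amortization gap was studied for variational autoencoders by Cremer et al. (2018). Bayer et al. (2021) examine the cost of withholding observations from the encoder of a sequential model, and Young (2026) bounds the costs of amortizing Gaussian process inference. These papers treat specific classes of models.

The closest quantitative result is due to Koehler (2019). For ferromagnetic Ising models whose fields $h$ all have the same sign, $k$ mean-field iterations come within $\min\{s/k,\,2(s/k)^{4/3}\}$ of the optimal ELBO, where $s=\|J\|_1+\|h\|_1$. In a posterior the fields come from the data and take both signs. For that case Koehler discretizes the ELBO and solves a global submodular problem, an idea we build on. Our bound is local, allows any likelihood, state space and arity, and has no term in $h$.

For finding a mode over a finite set of labels, the qualitative picture is known. Kolmogorov and Živný (2013) show that, with arbitrary unary costs, submodularity under some order separates the tractable finite-valued problems from the NP-hard ones. We borrow their graph on pairs of states. Barto and Butti (2022) relate anonymous distributed algorithms to linear programming, and Yoshida (2011) does so for constant-time algorithms on bounded-degree graphs. Our problem differs in that the labels are distributions, the objective includes their entropy, and we seek the optimal dependence on the depth. Symmetric optima of convex variational objectives are studied by Bui et al. (2013), but the mean-field problem is not convex.

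Our upper bound uses two standard tools. One is the extension of Lovász (1983), developed on products of chains by Bach (2019). The other is Douglas–Rachford splitting with its ergodic analysis (He and Yuan, 2012). This splitting was applied to submodular minimization by Jegelka et al. (2013).

## 2 PRELIMINARIES

Let $\mathcal Z$ be a Polish space, such as a finite set or $\mathbb R^d$, with a probability measure $\lambda$ of full support. A *potential* is a bounded continuous function $\psi:\mathcal Z^r\to\mathbb R$, and a *library* $\Psi$ is a finite set of potentials. A model over $\Psi$ has $N$ sites and a finite multiset $\mathcal A$ of *interactions*. Interaction $a$ applies a potential $\psi_a\in\Psi$ to distinct sites $n(a,1),\dots,n(a,r_a)$. With respect to $\lambda^N$,
$$p(\mathbf z,\mathbf x)\propto\exp\Big\{\sum_{a\in\mathcal A}\psi_a(\mathbf z_a)\Big\}\prod_{n=1}^N p(x_n\mid z_n).$$
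The likelihood is arbitrary and common to all sites. We add a global parameter in Remark 3.4.

Let $\pi_x(dz)\propto p(x\mid z)\lambda(dz)$, where we assume the normalizing constant is positive and finite at the observed values. We call $\pi_x$ the *local measure*. Up to a constant, the ELBO is
$$L(q)=\sum_{a}\mathbb E_q\,\psi_a(\mathbf z_a)-\sum_n \mathrm{KL}(q_n\|\pi_{x_n}).\tag{1}$$
Each $q_n$ ranges over all distributions on $\mathcal Z$. This is the setting of the coordinate ascent rule used by Margossian and Blei.

The *input of depth $k$* is defined by $w_n^0=x_n$ and
$$w_n^{k+1}=\Big(w_n^k,\ \{\!\{(\psi_a,\ i,\ (w^k_{n(a,j)})_{j\le r_a}) : n(a,i)=n\}\!\}\Big),$$
where double braces denote a multiset. This is color refinement, and it describes the information available to a message-passing network with $k$ layers (Morris et al., 2019). In the interior of a time series, $w_n^k$ is the window $x_{n-k:n+k}$.

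**Definition 2.1.** Let $\mathcal P$ be a partition of the sites such that $x_n$ is constant on each block. Set
$$\mathrm{Gap}(\mathcal P)=\max_q L(q)-\max\{L(q): q_n\text{ is constant on each block}\}.$$
We write $\mathrm{Gap}_k$ when the blocks are the level sets of $n\mapsto w_n^k$. We write $\mathrm{Gap}_{\rm sym}$ when they are the orbits of the permutations that preserve $\mathcal A$ and $\mathbf x$.

Thus $\mathrm{Gap}_k$ is the loss of the best function of $w_n^k$, and an ideal one exists exactly when $\mathrm{Gap}_k=0$. Every deterministic permutation-equivariant encoder loses at least $\mathrm{Gap}_{\rm sym}$, even if it reads the whole graph and all the data.

**Proposition 2.2.** *Let $B=\sum_a\|\psi_a\|_\infty$. Both maxima are attained in the set $\{q:\sum_n\mathrm{KL}(q_n\|\pi_{x_n})\le 2B\}$, and*
$$\mathrm{Gap}_0\ge\mathrm{Gap}_1\ge\dots\ge\mathrm{Gap}_N=\mathrm{Gap}_{N+1}=\dots\ge\mathrm{Gap}_{\rm sym}.$$

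*Proof.* The choice $q_n=\pi_{x_n}$ is feasible and has $L\ge-B$, whereas $L<-B$ outside the stated set. Relative entropy is weakly lower semicontinuous with compact sublevel sets (Dupuis and Ellis, 1997, Lemma 1.4.3). The first sum in (1) is weakly continuous and the constraints are closed, so the maxima are attained.

The partition at depth $k+1$ refines the one at depth $k$. Once a step leaves it unchanged, so do all later steps, and this happens by depth $N$. By induction on $k$, sites in the same orbit have the same $w^k$. ∎

## 3 SIZE OF THE AMORTIZATION GAP

Fix a potential $\psi$, two distinct positions $i,j$, and values $u$ for the other arguments. We list positions $i$ and $j$ first. The *log odds ratio* of two ordered pairs of states $P=(b,c)$ and $P'=(b',c')$ is
$$\Delta(P,P')=\psi(b,b',u)+\psi(c,c',u)-\psi(b,c',u)-\psi(c,b',u).$$

**Definition 3.1.** A library is

- *additive* if all its log odds ratios vanish;
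- *totally positive* if there is a total order $\succ$ on $\mathcal Z$ such that all log odds ratios with $b\succ c$ and $b'\succ c'$ are nonnegative;
- *frustrated* if it is not totally positive.

Total positivity is equivalent to supermodularity of each $\psi$ under this order (Topkis, 1978):
$$\psi(\mathbf z\vee\mathbf z')+\psi(\mathbf z\wedge\mathbf z')\ge\psi(\mathbf z)+\psi(\mathbf z').$$
It holds for ferromagnetic Ising potentials, and for $-\varphi(z-z')$ with $\varphi$ convex and $\mathcal Z\subset\mathbb R$ compact.

The condition can be checked without searching over orders. The *pair graph* has as vertices the ordered pairs of distinct states, with an edge $P\sim P'$ whenever some log odds ratio $\Delta(P,P')$ is positive. Loops are allowed. Write $\bar P$ for the reversal of $P$.

**Lemma 3.2.** *A library is frustrated if and only if some $P$ is connected to $\bar P$ in the pair graph.*

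*Proof.* See Appendix A.2. ∎

For example, the Potts potential $\mathbf 1\{z=z'\}$ with three or more states is frustrated, because $(1,2)\sim(1,3)\sim(2,3)\sim(2,1)$.

We measure the strength of a potential by
$$\sigma(\psi)=\sum_{i=1}^r\ \sup_{b,c,u,u'}\big[\psi(b,u)-\psi(c,u)-\psi(b,u')+\psi(c,u')\big],$$
where $b,c$ occupy position $i$ and $u,u'$ fill the other positions. Let $\Delta_{\max}$ be the supremum of the log odds ratios of $\Psi$. Changing $u$ into $u'$ one coordinate at a time gives $\sigma(\psi)\le r(r-1)\Delta_{\max}$. Finally, let
$$\Gamma_k=\sup\ \mathrm{Gap}_k/|\mathcal A|,$$
where the supremum is over all models over $\Psi$ with $\mathcal A\neq\emptyset$, all likelihoods and all data sets.

**Theorem 3.3.** *Let $\Psi$ be a library with arities at most $r$, and let $k\ge1$.*

1. *If $\Psi$ is additive, then $\mathrm{Gap}_k=0$ for every model and data set.*

2. *If $\Psi$ is totally positive, then for every model and data set,*
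$$\mathrm{Gap}_k\le\frac1{2k}\sum_{a\in\mathcal A}\sigma(\psi_a),\tag{2}$$
*and there is an ideal inference function of depth $N$. The rate is optimal:*
$$\frac{\Delta_{\max}}{4(k+1)}\le\Gamma_k\le\frac{r(r-1)\Delta_{\max}}{2k}.\tag{3}$$

3. *If $\Psi$ is frustrated, then there are $c_0>0$ and models of bounded degree, with $N$ arbitrarily large, for which $\mathrm{Gap}_{\rm sym}\ge c_0N$. In particular, $\inf_k\Gamma_k>0$.*

*Proof.* See Appendices A.3 and A.4. ∎

**Remark 3.4.** The upper bounds also apply to full Bayesian inference with a global parameter $\theta$. Fix $q(\theta)$ at its value in an F-VI optimum. The remaining objective has the form (1), with the potentials and log-likelihood averaged over $q(\theta)$, provided these averages meet the assumptions of §2. A local prior $p(z_n\mid\theta)$ is absorbed into $\pi_x$. Averaging preserves total positivity under a common order, and $\sigma(\mathbb E\psi)\le\mathbb E\sigma(\psi)$. With $\mathcal A=\emptyset$, we recover the ideal inference function of a simple hierarchical model.

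We now outline the proof. The ELBO of a totally positive model need not be concave, but it is supermodular when the $q_n$ are ordered stochastically. Replacing each $q_n$ by a *random* distribution, with all sites driven by one uniform variable $\tau$, gives a concave problem. This problem is Lipschitz for a weighted norm whose total weight does not depend on the number of states. We run $k$ rounds of a local splitting method on it and then fix the best $\tau$.

The lower bound in (3) comes from two chains that differ only at their far ends. In the frustrated case, a path from $P$ to $\bar P$ yields a cycle with a rotational symmetry that every good approximation must break.

**Remark 3.5.** The inference function in the proof does not memorize the data. For finite $\mathcal Z$ and a grid size $M$, we construct a family $(f_\tau)_{0<\tau<1}$ that depends only on $\Psi$, the local measures, $k$ and $M$. On any graph and data set, the best $\tau$ comes within the bound (2) of the best product distribution with masses in $M^{-1}\mathbb Z$. Only one scalar is fitted.

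### 3.1 Example: two-state hidden Markov model

The lower bounds in Theorem 3.3 use strong couplings, obtained by repeating interactions. The rates $1/k$ and $1$ also occur for a fixed HMM, and there we can locate where they begin.

Take $\mathcal Z=\{\pm1\}$, uniform $\lambda$, and potentials $Jz_nz_{n+1}$. This chain keeps its state with probability $1/(1+e^{-2J})$. Let
$$\gamma_k(J)=\limsup_{N\to\infty}\ \sup\ \mathrm{Gap}_k/N,$$
where the supremum is over likelihoods and data sets.

**Proposition 3.6.** *There are constants $c(J)>0$ such that, for all $k\ge1$:*

1. *if $|J|<1/2$, then $\gamma_k(J)\le2(2|J|)^{2k+2}$;*
2. *if $J>1/2$, then $c(J)/k\le\gamma_k(J)\le4J/k$;*
3. *if $J<-1/2$, then $\gamma_k(J)\ge c(J)$.*

*Proof.* See Appendix A.5. ∎

All these models have the same graph, so no graphical criterion can distinguish them. For any persistent chain, a window of radius $\lceil4J/\varepsilon\rceil$ loses at most $\varepsilon$ per observation. For a strongly alternating chain, no window is wide enough.

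### 3.2 Ideal inference functions for a single prior

Now fix a prior with density proportional to $e^{W}$, where $W:\mathcal Z^N\to\mathbb R$ is bounded and continuous. We regard $W$ as one potential. Call the prior *amortizable* if, for every likelihood and data set, there is an ideal inference function with input $x_n$.

**Theorem 3.7.**

1. *An amortizable prior is exchangeable, and all its log odds ratios of the form $\Delta(P,P)$ are at least $-4$.*

2. *An exchangeable prior is amortizable if $W$ is totally positive, or if all log odds ratios of $W$ lie in $[-4,4]$.*

3. *A prior on $\{0,1\}^N$ is amortizable if and only if it is exchangeable and*
$$p_{j-1}\,p_{j+1}\ge e^{-4}p_j^2\qquad(1\le j\le N-1),$$
*where $p_j$ is the probability of any one configuration with $j$ ones.*

*Proof.* See Appendix A.6. ∎

Item 1 draws its conclusion from one prior, whereas the converse of Margossian and Blei requires every distribution on a graph. The bound in item 2 applies to each pair of sites separately, so the total interaction at a site can grow with $N$.

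For instance, the prior $W=J\sum_{n<n'}z_nz_{n'}$ on $\{\pm1\}^N$ is amortizable exactly when $J\ge-1$, for every $N\ge2$. Margossian and Blei (2024, Appendix A.3) note that the exceptions they know rely on trivial symmetries, such as a likelihood that makes all the $q_n$ equal. Here the latent graph is complete and the likelihood is arbitrary.

## 4 DISCUSSION

Once the inference function may read a neighborhood, total positivity is the property that decides whether A-VI can match F-VI on all graphs. When it holds and the potentials are not additive, a depth of order $1/\varepsilon$ is necessary and sufficient for a worst-case loss of $\varepsilon$ per interaction. When it fails, symmetry alone forces a loss proportional to $N$ on some models.

Several questions remain. We assumed bounded potentials, one latent variable per likelihood term, and unrestricted factors $q_n$. Gaussian process priors and Gaussian variational families therefore need a separate analysis. Our lower bounds are worst-case over likelihoods and data, and restricting either may enlarge the class of amortizable models. Finally, with three or more states, the conditions in items 1 and 2 of Theorem 3.7 do not coincide.

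## A MISSING PROOFS

### A.1 Reduction to finitely many states

A *finite model* has a finite state space $D\subset\mathcal Z$, potentials restricted to $D$, and an arbitrary probability vector $\pi_x$ on $D$ for each observed value $x$. Its objective is (1).

**Lemma A.1.** *Fix the interactions, the pattern of equalities among the observations, a partition $\mathcal P$, and $\varepsilon>0$. For every model on $\mathcal Z$ there is a finite model whose $\mathrm{Gap}(\mathcal P)$ differs by at most $\varepsilon$, and conversely.*

*Proof.* Let $R:\mathcal Z\to D$ be measurable. Let $L^R$ be the objective (1) with each $\psi$ replaced by $\psi^R=\psi\circ(R,\dots,R)$. Write $Rq_n$ for the image of $q_n$ under $R$. Then
$$\mathrm{KL}(q_n\|\pi_{x_n})\ge\mathrm{KL}(Rq_n\|R\pi_{x_n}),$$
with equality when $q_n$ and $\pi_{x_n}$ have the same conditional laws given $R$. Imposing these conditional laws preserves the constraints, because $x_n$ is constant on blocks. So $L^R$ has the same gap as the finite model with local measures $R\pi_x$.

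Given a model on $\mathcal Z$ and $\eta\in(0,1)$, choose a compact set $C$ with $\pi_{x_n}(C^c)\le\eta$ for all $n$. By uniform continuity, we can choose $R$ with finite range so that $|\psi-\psi^R|\le\eta$ whenever all arguments lie in $C$. On the set in Proposition 2.2, which contains the maximizers of both objectives, the data processing inequality gives
$$q_n(C^c)\le\frac{2B+\log2}{\log(1/\eta)}=:\eta'.$$
Hence $|L-L^R|\le\eta|\mathcal A|+2BN\eta'$ on that set, and this tends to zero with $\eta$.

Conversely, given a finite model, take small disjoint balls around the points of $D$, and let $R$ send each ball to its center. Spread the mass $\pi_x(d)$ over the ball around $d$ in proportion to $\lambda$. The resulting measures have bounded densities $\rho_x$, and there are finitely many of them. They are the local measures of the likelihood $p(x\mid z)=c\rho_x(z)$, where $c>0$ is small and the remaining probability goes to an unobserved symbol. Every $q_n$ with finite relative entropy is supported on the balls. By continuity, $|L-L^R|$ is uniformly small on such $q$ when the balls are small. ∎

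### A.2 The pair graph

We prove Lemma 3.2. The finite case is implicit in Kolmogorov and Živný (2013). The following argument applies to any set of states.

The relation $\sim$ is symmetric, since we can exchange the two positions. Also, $P\sim P'$ implies $\bar P\sim\bar P'$. If $\Psi$ is totally positive, adjacent pairs are both increasing or both decreasing, so no $P$ is connected to $\bar P$.

Conversely, suppose no $P$ is connected to $\bar P$. If there are no edges, all log odds ratios vanish and any order works. Otherwise let $C$ be a connected component that contains an edge. It is disjoint from its reversal $\bar C$. Each $(b,c)\in C$ has a neighbor $P'$, and for any state $d$,
$$0<\Delta((b,c),P')=\Delta((b,d),P')+\Delta((d,c),P').$$
Therefore
$$(b,c)\in C\ \Longrightarrow\ (b,d)\in C\ \text{ or }\ (d,c)\in C.\tag{4}$$
If also $(c,d)\in C$, the second alternative is excluded, so $C$ is transitive. Write $b\approx c$ if $(b,c)\notin C\cup\bar C$. By (4), this is an equivalence relation.

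Suppose a component $C'\neq C,\bar C$ contains an edge, and define $\approx'$ from it in the same way. Since $C\cup\bar C$ and $C'\cup\bar C'$ are disjoint, any two states are related by $\approx$ or by $\approx'$. Take $(b,c)\in C$, so that $b\approx'c$. Any state $d$ fails to be $\approx$-related to at least one of $b,c$, and is therefore $\approx'$-related to both. Then $\approx'$ has a single class, which contradicts $C'\ne\emptyset$. So every pair with a neighbor lies in $C\cup\bar C$.

Extend the strict partial order $C$ to a total order $\succ$. Suppose $b\succ c$, $b'\succ c'$ and some $\Delta((b,c),(b',c'))<0$. Then $(b,c)\sim(c',b')$. The first pair must lie in $C$, so the second does too, contradicting $b'\succ c'$. ∎

### A.3 Upper bound for totally positive libraries

We prove (2). Restricting the potentials to a finite set preserves total positivity and does not increase $\sigma$. By Lemma A.1, we may therefore take $\mathcal Z=\{0,\dots,K\}$ with its usual order.

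**Step 1: centering the potentials.** Fix $\psi$, a position $i$, and $1\le j\le K$. The increment $\psi(j,u)-\psi(j-1,u)$ is nondecreasing in each coordinate of $u$. It therefore lies between its values at $u=(0,\dots,0)$ and $u=(K,\dots,K)$. Let $\kappa_{\psi ij}$ be the length of this interval. The sum over $j$ telescopes, which gives
$$\sum_{i,j}\kappa_{\psi ij}\le\sigma(\psi).\tag{5}$$
Let $h_{\psi i}:\mathcal Z\to\mathbb R$ have the midpoints of these intervals as its increments. Then $\tilde\psi(\mathbf z)=\psi(\mathbf z)-\sum_ih_{\psi i}(z_i)$ is supermodular, and its $j$th increment in position $i$ has absolute value at most $\kappa_{\psi ij}/2$.

**Step 2: supermodularity of the ELBO.** Fix an integer $M\ge1$, and give $I=\{1,\dots,K\}\times\{1,\dots,M\}$ the product order. For a down-set $S\subset I$, put
$$S(l)=\#\{j:(j,l)\in S\},\qquad F_j(S)=\#\{l:(j,l)\in S\}/M,$$
with $F_0=1$ and $F_{K+1}=0$. Let $q^S$ be the law of $S(l)$ for uniform $l$, so that $q^S(j)=F_j-F_{j+1}$. Every distribution with masses in $M^{-1}\mathbb Z$ has this form. Union and intersection act as maximum and minimum on both $S(l)$ and $F_j$.

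We can now write
$$L(q^{S_1},\dots,q^{S_N})=\sum_ng_n(S_n)+\sum_aG_a(S_{n(a,1)},\dots,S_{n(a,r_a)}),$$
where, with $l_1,\dots,l_r$ independent and uniform,
$$g_n(S)=-\mathrm{KL}(q^S\|\pi_{x_n})+\sum_{(a,i):\,n(a,i)=n}\mathbb E_{q^S}h_{\psi_ai},$$
$$G_a(S^1,\dots,S^r)=\mathbb E\,\tilde\psi_a(S^1(l_1),\dots,S^r(l_r)).$$

Each $G_a$ is supermodular because $\tilde\psi_a$ is. In $g_n$, the sum over $(a,i)$ is modular. The remaining term is $\sum_j\varphi_j(F_j-F_{j+1})$, where $\varphi_j(t)=-t\log(t/\pi_{x_n}(j))$ is concave with values in $[-\infty,\infty)$ and $\varphi_j(0)=0$. Consider two down-sets, with values $F$ and $F'$. If $(F_j,F_{j+1})$ and $(F'_j,F'_{j+1})$ are comparable, the supermodular inequality for the $j$th term is an equality. Otherwise, up to exchanging the two sets,
$$F_j>F'_j\ge F'_{j+1}>F_{j+1}.$$
The new arguments $F_j-F'_{j+1}$ and $F'_j-F_{j+1}$ then lie between the old ones and have the same sum. Concavity gives the inequality, so $g_n$ is supermodular.

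**Step 3: a concave extension.** Let $O$ be the polytope of nonincreasing maps $I\to[0,1]$. For a supermodular function $\Phi$ of $r$ down-sets, define
$$\hat\Phi(y^1,\dots,y^r)=\int_0^1\Phi(\{y^1>\tau\},\dots,\{y^r>\tau\})\,d\tau,\qquad y^i\in O.$$
We recall why this Lovász extension is concave. Among random tuples of down-sets $\mathbf S$ with $\Pr(e\in S^i)=y^i_e$, maximize $\mathbb E\Phi(\mathbf S)$. Among the maximizers, maximize $\mathbb E(\sum_i|S^i|)^2$. If two incomparable tuples had positive mass, we could move equal mass from them to their union and intersection. This would preserve the marginals, not decrease the first objective, and increase the second. So the support is a chain, and the marginals then force the law to be that of the level sets of $y$.

Thus $\hat\Phi$ is the concave envelope of $\Phi$. It is concave and upper semicontinuous, also when $\Phi$ takes the value $-\infty$.

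Let $g(y)=\sum_n\hat g_n(y_n)$ for $y\in O^N$. Let $G(v)=\sum_a\hat G_a(v_a)$, where $v$ has one component $v_{a,i}\in O$ for each interaction and position. Define $(Ay)_{a,i}=y_{n(a,i)}$. Give coordinate $(a,i,j,l)$ the weight $\omega=\kappa_{\psi_aij}/(2M)$, and set
$$\langle v,v'\rangle=\sum\omega\,vv',\qquad\|v\|^2=\langle v,v\rangle.$$
By (5), the total weight $\Omega$ is at most $\frac12\sum_a\sigma(\psi_a)$.

By Step 1, changing the arguments of $G_a$ changes its value by at most the weight of the symmetric differences. Integrating over $\tau$ gives
$$|G(v)-G(v')|\le\sum\omega\,|v-v'|.\tag{6}$$

**Step 4: a local iteration.** Let every coordinate of $\zeta^0$ equal $1/2$. For $t=0,\dots,k-1$, set
$$\begin{aligned}
y^t&\in\arg\max_y\ g(y)-\|Ay-\zeta^t\|^2,\\
v^t&\in\arg\max_v\ G(v)-\|v-2Ay^t+\zeta^t\|^2,\\
\zeta^{t+1}&=\zeta^t+v^t-Ay^t.
\end{aligned}$$
The maxima are finite and attained. The first problem separates over sites and the second over interactions. In each subproblem, choose the lexicographically smallest maximizer.

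We claim that $\zeta^t_a$ is a function of $\psi_a$ and $(w^t_{n(a,j)})_j$. This is clear for $t=0$. If it holds at $t$, the subproblem for $y_n^t$ is determined by $w_n^{t+1}$. Then $v_a^t$ and $\zeta_a^{t+1}$ are determined by $\psi_a$ and $(w^{t+1}_{n(a,j)})_j$, which proves the claim. Let $\bar y$ and $\bar v$ be the averages of the $k$ iterates. It follows that $\bar y_n$ is a function of $w_n^k$.

**Step 5: the rate.** Fix $y$ with $g(y)$ finite. Concavity and optimality give
$$\begin{aligned}
g(y)&\le g(y^t)+2\langle Ay^t-\zeta^t,\ Ay-Ay^t\rangle,\\
G(Ay)&\le G(v^t)+2\langle v^t-2Ay^t+\zeta^t,\ Ay-v^t\rangle.
\end{aligned}$$
Put $d^t=v^t-Ay^t=\zeta^{t+1}-\zeta^t$. The two inner products sum to $\langle d^t,Ay-\zeta^{t+1}\rangle$. Let $\xi=\operatorname{sign}(\bar v-A\bar y)$ coordinatewise, and let $\zeta=Ay+\xi/2$. Then
$$\begin{aligned}
g(y)+G(Ay)-g(y^t)-G(v^t)+\langle\xi,d^t\rangle
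&\le2\langle d^t,\zeta-\zeta^{t+1}\rangle\\
&\le\|\zeta-\zeta^t\|^2-\|\zeta-\zeta^{t+1}\|^2.
\end{aligned}$$
All coordinates of $\zeta-\zeta^0$ lie in $[-1,1]$. Averaging over $t$ and using concavity,
$$g(y)+G(Ay)\le g(\bar y)+G(\bar v)-\sum\omega|\bar v-A\bar y|+\frac\Omega k
\le g(\bar y)+G(A\bar y)+\frac\Omega k,$$
where the last step is (6).

**Step 6: rounding.** Define $f_\tau(w_n^k)=q^{\{\bar y_n>\tau\}}$. By the definition of the extension,
$$g(\bar y)+G(A\bar y)=\int_0^1L\big(f_\tau(w_1^k),\dots,f_\tau(w_N^k)\big)\,d\tau.$$
In Step 5, let $y$ consist of the indicators of the down-sets that maximize $L$. Then some $\tau$ comes within $\Omega/k$ of the maximum of $L$ over masses in $M^{-1}\mathbb Z$. The function $L$ is continuous on the product of the simplices over the supports of the $\pi_{x_n}$, so letting $M\to\infty$ proves (2).

The upper bound in (3) follows from $\sigma(\psi)\le r(r-1)\Delta_{\max}$. Item 1 is the case $\Delta_{\max}=0$. Finally, Proposition 2.2 gives $\mathrm{Gap}_N=\lim_k\mathrm{Gap}_k=0$. ∎

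### A.4 Lower bounds

By Lemma A.1, it suffices to construct finite models. We *pin* a site by making its local measure a point mass. A site has *type* $P=(b,c)$ if its local measure is supported on $\{b,c\}$. Its spin $s$ is $+1$ at $b$ and $-1$ at $c$. Let $H(m)\in[0,\log2]$ be the entropy of a spin with mean $m$.

A log odds ratio $\Delta=\Delta(P,P')$ defines a *link* between sites of types $P$ and $P'$. The link applies the corresponding potential to these two sites and to new sites pinned at $u$. In terms of the spins, its value is
$$\text{const}+\alpha s+\alpha's'+\tfrac{\Delta}{4}ss'.\tag{7}$$
Repeat each interaction $\beta$ times. At each unpinned site, choose the local measure to cancel the linear terms of the incident links. The objective becomes
$$L=\text{const}+\sum_nH(m_n)-\frac\beta4\sum_{\text{links }nn'}\Delta_{nn'}(1-m_nm_{n'}).\tag{8}$$

**The lower bound in (3).** Fix a positive log odds ratio $\Delta(P,P')$; if there is none, there is nothing to prove. Form a path of sites $0,\dots,k+1$ with types alternating between $P$ and $P'$, and link consecutive sites. Take two copies. Pin site $k+1$ at spin $+1$ in one copy and at $-1$ in the other. Give all other corresponding sites the same observation.

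The two copies of site $0$ have the same input of depth $k$, so A-VI gives them the same mean $m_0$. Since $1-mm'\ge|m-m'|$ on $[-1,1]^2$,
$$\sum_{\text{links}}(1-m_nm_{n'})\ge|m_0-1|+|m_0+1|=2.$$
F-VI can make this sum zero. Hence
$$\mathrm{Gap}_k\ge\beta\Delta/2-2(k+1)\log2,\qquad|\mathcal A|=2\beta(k+1).$$
Let $\beta\to\infty$ and take the supremum over $\Delta$. ∎

**Item 3.** By Lemma 3.2, there is a path $P_0\sim P_1\sim\dots\sim P_\ell=\bar P_0$. Put $P_{t+\ell}=\bar P_t$, and form a cycle of $2\ell$ sites with these types. For links $t$ and $t+\ell$, use the same potential, positions and pinned values. Their log odds ratios are equal and positive.

Viewed as functions of the state, the linear terms in (7) are the same at sites $t$ and $t+\ell$. We may therefore give these sites the same observation, and likewise for the corresponding pinned sites. Rotation by $\ell$ then preserves the interactions and the data.

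If $q_t=q_{t+\ell}$, then $m_{t+\ell}=-m_t$, because the two spin conventions are opposite. So $m_{t-1}m_t\le0$ for at least one link. F-VI can instead set every $m_t=1$. By (8),
$$\mathrm{Gap}_{\rm sym}\ge\frac\beta4\min_t\Delta(P_{t-1},P_t)-2\ell\log2.$$
Fix $\beta$ so that this is positive, and transfer the model to $\mathcal Z$ by Lemma A.1. Now take disjoint copies with the same observations. The objective adds over copies, and each copy keeps its rotation. So the gap, $N$ and $|\mathcal A|$ all grow linearly in the number of copies, while the degree stays fixed. ∎

### A.5 The two-state hidden Markov model

We prove Proposition 3.6. Write $m_n$ for the mean of $q_n$.

**Item 1.** Write $L=\sum_n\ell_n(m_n)+\frac12m^\top Tm$, where $\ell_n=-\mathrm{KL}(q_n\|\pi_{x_n})$ and $T$ is $J$ times the adjacency matrix. The $\ell_2$ and $\ell_\infty$ operator norms of $T$ are at most $\rho=2|J|$. Starting from $m^{-1}=0$, let
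$$m_n^t=\arg\max_m\ \{\ell_n(m)+m\,(Tm^{t-1})_n\}=\tanh\big(h_n+(Tm^{t-1})_n\big),$$
where $h_n\in[-\infty,\infty]$ depends only on $x_n$. Then $m^k_n$ is a function of $w_n^k$.

An optimum $m^*$ is a fixed point of this iteration, so $e^t=m^t-m^*$ satisfies $\|e^t\|_\infty\le\rho^{t+1}$. The definition of $m^k$ gives $\sum_n[\ell_n(m_n^*)-\ell_n(m_n^k)]\le(e^k)^\top Tm^{k-1}$. Adding the quadratic terms,
$$L(m^*)-L(m^k)\le(e^k)^\top Te^{k-1}-\tfrac12(e^k)^\top Te^k\le2N\rho^{2k+2}.$$

**Item 2.** The upper bound is (2) with $\sigma=8J$. For the lower bound, use three observed values. The values $+$ and $-$ pin the spin, and $0$ has a uniform local measure. Repeat the pattern
$$+\ \ 0^{2k+1}\ \ +\ \ -\ \ 0^{2k+1}\ \ -.$$
The pinned sites split $L$ into one term for each run of zeros. The centers of all runs have the same input, and so the same mean under A-VI. By symmetry, assume this mean is at most $0$.

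Consider a run between two $+$ signs. Up to a constant, its term is
$$-\sum_{\text{unpinned }n}V(m_n)-\frac J2\sum_{\text{edges}}(m_n-m_{n+1})^2,\qquad V(m)=-H(m)-Jm^2.$$
The function $V$ is even. It strictly decreases on $[0,\mu]$, where $\mu>0$ solves $\mu=\tanh(2J\mu)$. The map $\phi(m)=\max(|m|,\mu)$ is 1-Lipschitz, fixes $1$, and does not increase $V$. Applying it throughout the run therefore makes no term worse.

Some edge has endpoint means $m>0\ge m'$. On that edge and its endpoints, applying $\phi$ gains
$$V(m)-V(\phi(m))+V(m')-V(\phi(m'))+\frac J2\big[(m-m')^2-(\phi(m)-\phi(m'))^2\big].$$
This formula also holds at a pinned endpoint, since $\phi(1)=1$. It is positive if $|m|<\mu$ or $|m'|<\mu$, and otherwise it is at least $2J\mu^2$. By continuity, it has a positive minimum $c'$ on $[0,1]\times[-1,0]$, depending only on $J$. A-VI thus loses at least $c'$ per period, so $\gamma_k\ge c'/(4k+6)$.

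**Item 3.** Let every observation be $0$, so that $L=\sum_nH(m_n)+J\sum_nm_nm_{n+1}$ up to a constant. All but at most $2k$ sites have the same input. Since $J<0$, A-VI achieves at most $N\log2+O(k|J|)$. Alternating means $\pm m$ achieve $NH(m)+(N-1)|J|m^2$. Hence
$$\gamma_k\ge\max_m\{H(m)+|J|m^2\}-\log2.$$
This is positive, because $H(m)=\log2-m^2/2+O(m^4)$ and $|J|>1/2$. ∎

### A.6 Amortizable priors

We prove Theorem 3.7.

**Item 1.** Fix sites $i\ne j$, a pair $P=(b,c)$ of distinct states, and values $u$. Pin the other sites at $u$, using distinct observations. Give $i$ and $j$ a common observation and type $P$. Then $W$ has the form (7), with
$$\alpha-\alpha'=\tfrac12\big[W(b,c,u)-W(c,b,u)\big].$$
Choose the common local measure proportional to $e^{-(\alpha+\alpha')s/2}$. With $\eta=(\alpha-\alpha')/2$ and $J=\Delta(P,P)/4$,
$$L=\text{const}+H(m)+H(m')+\eta(m-m')+Jmm'.$$
By Lemma A.1, amortizability forces this finite model to have zero gap. So it has a maximizer with $m=m'$.

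All maximizers are interior, since $H'=-\operatorname{artanh}$. Subtracting the two stationarity equations at $m=m'$ gives $\eta=0$. Thus $W$ is invariant under every transposition, and the prior is exchangeable.

If $J<-1$, the best point on the diagonal is $(0,0)$. But
$$L(m,-m)-L(0,0)=(-J-1)m^2+O(m^4)$$
is positive for small $m\neq0$, a contradiction. Hence $\Delta(P,P)\ge-4$.

**Item 2.** Suppose first that $W$ is symmetric and totally positive. Represent the prior by $N!$ interactions, one for each ordering of the sites, each with potential $W/N!$. Exchanging two sites with equal observations preserves the interactions and the data. Such sites therefore have equal inputs at every depth, and Theorem 3.3 gives $\mathrm{Gap}_0=\mathrm{Gap}_N=0$.

Suppose next that $W$ is symmetric with log odds ratios in $[-4,4]$. Let $q$ be an F-VI optimum with $x_i=x_j$, and assume $q_i\ne q_j$. Write $q_i-q_j=t(\mu-\mu')$, where $t>0$ is the total variation distance and $\mu,\mu'$ are mutually singular probability measures. Replace both factors by $\bar q=(q_i+q_j)/2$. By symmetry and bilinearity, $\mathbb E_qW$ changes by
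$$\frac{t^2}{4}\,\mathbb E\,\Delta\big((b,c),(b',c')\big)\ge-t^2,\tag{9}$$
where $b,b'\sim\mu$, $c,c'\sim\mu'$ and $u\sim\prod_{n\ne i,j}q_n$ are independent. The relative entropy term in (1) decreases by
$$\mathrm{KL}(q_i\|\bar q)+\mathrm{KL}(q_j\|\bar q)>2\cdot2(t/2)^2=t^2.$$
Here we used Pinsker's inequality, which is strict for distinct measures. So $L$ increases, contradicting optimality. Every optimum therefore has $q_i=q_j$ whenever $x_i=x_j$.

**Item 3.** For an exchangeable binary prior, the log odds ratios $\Delta(P,P)$ are the numbers $\log(p_{j-1}p_{j+1}/p_j^2)$. Necessity follows from item 1. For sufficiency, note that with two states, $\mu$ and $\mu'$ above are point masses. Then (9) uses only $\Delta(P,P)\ge-4$, and the same argument applies. ∎
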